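# Generalised Policy Improvement Beyond Geometric Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric horizon models (GHMs) can be composed to evaluate, and improve on, policies that move through a fixed list of base policies at geometric times. Thakoor et al. (2022), who proved this, asked whether the geometric restriction can be removed. We show that it can, and determine the price. A single GHM with discount $\beta$ evaluates every history-dependent policy, at task discount $\gamma$ and accuracy $\varepsilon$, from

$$\tilde\Theta\big(\varepsilon^{-2\max\{1,\kappa\}}\big)\ \text{ model rollouts},\qquad \kappa=\frac{\beta}{1-\beta}\cdot\frac{1+\gamma}{1-\gamma},$$

whatever the number of states. No rollout procedure has a smaller exponent, even for one switch at a deterministic time. We also find the exact exponent for sequences of options, and the exact threshold for bounded unbiased evaluation. Finally, polynomially many samples from one GHM give a Markov policy that improves on all policies up to $\varepsilon$, with no closure condition.

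## 1. Introduction

The strength of a policy improvement step depends on which policies the agent can evaluate. Greedy improvement uses one policy, and generalised policy improvement (GPI; Barreto et al., 2017) uses several. Thakoor et al. (2022) enlarge the collection without further learning, by composing the geometric horizon models of Janner et al. (2020). Their collection consists of policies that run through a fixed list, advancing with a fixed probability at each step.

In that construction the switching time must match the horizon of the model. The same holds for the extension of Farebrother et al. (2026), in which each policy in the list has its own switching probability and needs a model at the corresponding discount. Neither result covers switching in response to the state, or switching faster than the available models jump.

We show that these restrictions come from using non-negative weights. With signed weights and an extrapolation step, the same models evaluate every policy. Our contributions are:

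- *Signed composition*, an unbiased estimator for policies that switch arbitrarily often and in response to the state, valid up to a sharp threshold on the switching rate (Section 3.1).
- *Evaluation of all history-dependent policies*, and of option sequences, with upper and lower bounds on the number of rollouts that match up to logarithms (Section 3.2). This is our main result.
- *Improvement over all policies* from a single GHM, at a cost polynomial in $1/\varepsilon$ and independent of the state space (Section 4).
- A lower bound for procedures that may branch at sampled states (Section 5).

## 2. Background

We consider an MDP with finite state and action spaces $\mathcal X,\mathcal A$, transition kernel $P$, known reward function $r:\mathcal X\times\mathcal A\to[-1,1]$ and discount $\gamma\in(0,1)$. A policy $\nu$ may be randomised and may depend on the whole state-action history. We write $V^\nu,Q^\nu$ for its value functions and $V^*,Q^*$ for the optimal ones. Geometric variables take values in $\{1,2,\dots\}$. Functions carry the supremum norm, and kernels the induced operator norm.

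### 2.1 Geometric horizon models and geometric policy composition

The GHM $\mu^\pi_\beta(\cdot|x,a)$ of a Markov policy $\pi$ is the law of $X_T$, where the trajectory starts at $(x,a)$ and then follows $\pi$, and $T\sim\mathrm{Geometric}(1-\beta)$ is independent. A sample does not reveal $T$. Throughout, we fix $0<\beta\le\gamma$ and set

$$\alpha=1-\beta/\gamma,\qquad \sigma=\beta/(1-\beta).$$

The *geometric switching policy* (GSP) $\pi_1\overset{h}{\to}\cdots\overset{h}{\to}\pi_n$ follows each of $\pi_1,\dots,\pi_{n-1}$ for an independent $\mathrm{Geometric}(h)$ time, and then follows $\pi_n$ for ever.

**Theorem 2.1** (Thakoor et al., 2022, Theorems 3.2 and 4.2). *A GSP with $h=\alpha$ has an unbiased value estimator obtained by chaining samples from $\mu^{\pi_1}_\beta,\dots,\mu^{\pi_{n-1}}_\beta,\mu^{\pi_n}_\gamma$. If a collection $\Pi$ of GSPs is closed under taking suffixes and $\pi'$ is greedy for $\max_{\nu\in\Pi}Q^\nu$, then $Q^{\pi'}\ge\max_{\nu\in\Pi}Q^\nu$.*

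### 2.2 Counting model samples

The full table of $\mu^\pi_\beta$ determines $P$ by matrix inversion. The appeal of composition is that it needs only samples, in a number that does not grow with $|\mathcal X|$. We keep both requirements.

A *procedure* is given $\mathcal X,\mathcal A,r$, some Markov base policies, a target policy $\nu$ and a pair $(x_0,a_0)$. It learns about $P$ only through *calls*. A call is a draw from the GHM of a base policy, with any action, at $x_0$ or at a state returned earlier.

**Definition 2.2.** A *rollout* is a finite sequence of calls, the first made at $x_0$ and each later one at the state just returned. Actions, base policies and length may be chosen adaptively, using earlier rollouts too. The *rollout complexity* $N(\varepsilon)$ of a class of policies is the least number of rollouts with which some procedure estimates $Q^\nu(x_0,a_0)$ within $\varepsilon$ with probability at least $3/4$, for all MDPs, base policies, initial pairs and $\nu$ in the class.

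The estimators of Janner et al. (2020), Thakoor et al. (2022) and Farebrother et al. (2026) all use rollouts. The symbols $\tilde\Theta,\tilde\Omega$ refer to $\varepsilon\to0$. They hide powers of $\log(1/\varepsilon)$ and constants depending only on $\beta,\gamma$ and the class parameters $h,n$.

## 3. Composing models for arbitrary policy evaluation

Let $\mathcal Z$ be a countable set of memory states, each labelled by a base policy $\pi_z$. We work with triples $w=(x,a,z)$, starting from $w_0=(x_0,a_0,z_0)$.

Let $K$ be the kernel that draws $x'\sim P(\cdot|x,a)$ and $a'\sim\pi_z(\cdot|x')$, and keeps $z$. Drawing $x'$ from $\mu^{\pi_z}_\beta(\cdot|x,a)$ instead gives the kernel

$$M=(1-\beta)K(I-\beta K)^{-1}.$$

A move by $M$ costs one call.

**Definition 3.1.** A *switching rule* is a known Markov kernel $J$ on triples that leaves $x$ unchanged. A *switching policy of rate $h\in(0,1]$* is one whose triples evolve by $KS$, where $S=(1-h)I+hJ$ for a switching rule $J$.

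The rule may inspect the state, may decline to switch, and may return to earlier policies. Every policy has rate $1$, even with a single base policy: let $z$ store the history, and let $J$ draw the action from $\nu$ and update $z$.

An *option sequence of length $n$ and rate $h$* has $\mathcal Z=\{1,\dots,n\}$ and $z_0=1$. At each time $t\ge1$, before acting, it advances from $z<n$ to $z+1$ with an arbitrary probability $h_z(X_t)\le h$. These are options in the sense of Sutton et al. (1999). For $h=1$ they include switching on entry to any set of states.

For an operator $\Lambda$ with $I-K\Lambda$ invertible, put

$$F(\Lambda)=\big[(I-K\Lambda)^{-1}Kf\big](w_0),\qquad f=Sr.$$

Summing $\gamma^t(KS)^tr$ over $t\ge0$ gives

$$Q^\nu(x_0,a_0)=r(x_0,a_0)+\gamma F(\gamma S).\tag{1}$$

### 3.1 Signed composition

Take $u,v\in\mathbb C$ with $\Delta:=1-\beta-|u-\beta|-|v|>0$. Start from $W=w_0$ with weight $1$. Repeatedly move $W$ by $M$, and then do one of the following.

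- With probability $|u-\beta|/(1-\beta)$, multiply the weight by $(u-\beta)/|u-\beta|$.
- With probability $|v|/(1-\beta)$, multiply the weight by $v/|v|$ and move $W$ by $J$.
- With probability $\Delta/(1-\beta)$, stop and output the weight times $f(W)/\Delta$.

**Proposition 3.2.** *The output has mean $F(uI+vJ)$ and modulus at most $1/\Delta$. It uses one rollout, of expected length $(1-\beta)/\Delta$.*

For $(u,v)=(\gamma(1-h),\gamma h)$ we have $\Delta=\min\{1-\gamma,\ 1+\gamma-2\beta-2\gamma h\}$. Equation (1) then gives our first extension of Theorem 2.1.

> **Theorem 3.3.** If
> $$h<h^*:=\alpha+\frac{1-\gamma}{2\gamma},$$
> then every switching policy of rate $h$ has an unbiased value estimator that uses one rollout and is bounded by $1+\gamma/\Delta$.

For a GSP with $h=\alpha$, the weight stays equal to $1$. The rollout stops at call $m$ with probability $\frac{1-\gamma}{1-\beta}\big(\frac{\gamma-\beta}{1-\beta}\big)^{m-1}$, which recovers the mixture weights of Thakoor et al. (2022). If $\beta<(1-\gamma)/2$, then $h^*>1$ and the theorem already covers every policy.

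### 3.2 Extrapolated composition

Above $h^*$ we cannot sample $F(\gamma S)$ in this way. We instead join $\gamma S$ by a holomorphic curve to operators that we can sample, and recover $F(\gamma S)$ from a contour integral. Define

$$\kappa(\zeta)=\frac{\beta}{1-\beta}\cdot\frac{1-\zeta}{1+\zeta},\qquad -1<\zeta<1.$$

> **Theorem 3.4.**
>
> **(a)** For the class of all policies, $N(\varepsilon)=\tilde\Theta\big(\varepsilon^{-2\max\{1,\kappa(-\gamma)\}}\big)$. The upper bound needs only one base policy, which may be arbitrary. The lower bound holds for policies that switch once, at a deterministic time, between two base policies.
>
> **(b)** For option sequences of fixed length $n\ge3$ and rate $h\in(0,1]$, $N(\varepsilon)=\tilde\Theta\big(\varepsilon^{-2\max\{1,\kappa(\gamma(1-h))\}}\big)$.
>
> **(c)** For GSPs of arbitrary length with switching probability $h$, $N(\varepsilon)=\tilde\Omega\big(\varepsilon^{-2\kappa(\gamma(1-2h))}\big)$.
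>
> The upper bounds use rollouts of expected length $O(\log(1/\varepsilon))$, and reach confidence $1-\delta$ at an extra factor $O(\log(2/\delta))$. The lower bounds hold even if the GHMs of all base policies are available at every discount in $[\beta,1)$.

We have $\kappa(\gamma(1-2h))>1$ exactly when $h>h^*$. A one-rollout unbiased estimator with uniformly bounded variance would give $N(\varepsilon)=O(\varepsilon^{-2})$. Part (c) therefore shows that the threshold in Theorem 3.3 cannot be raised.

The exponent depends on the choice of curve. For part (a) we use

$$\Lambda(s)=\frac{(s^2-s_0^2)I+(1-s_0^2)J}{(1+s)^2},\qquad s_0=\frac{1-\gamma}{1+\gamma}.\tag{2}$$

This curve passes through the target $\gamma J$ at $s=s_0$. It has norm below $1$ when $\operatorname{Re}s>0$, and Proposition 3.2 applies to it when $\operatorname{Re}s>\sigma$. Interpolating between these two vertical lines produces the ratio $\sigma/s_0=\kappa(-\gamma)$. The proofs are in Appendices A and B.

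**Example 3.5.** Take $\gamma=0.9$ and $\beta=0.8$, as in the continuous control experiments of Thakoor et al. (2022). Theorem 2.1 covers GSPs with $h=1/9$. The same models give the following.

| Class | Rollouts |
|---|---|
| All switching policies of a fixed rate $h<1/6$ | $O(\varepsilon^{-2})$, unbiased |
| Option sequences of fixed length, $h\le1/3$ | $\tilde\Theta(\varepsilon^{-2})$ |
| Option sequences of fixed length, $h=1$ | $\tilde\Theta(\varepsilon^{-8})$ |
| All policies | $\tilde\Theta(\varepsilon^{-152})$ |

The first two rows keep the usual Monte Carlo exponent. The last two show where learning a model with a shorter horizon is worthwhile.

## 4. Policy improvement over all policies

Since every policy can be evaluated, we can ask for an improvement guarantee against every policy. Enumerating them is impossible, so we derive an optimality equation that involves only the GHM.

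Fix one base policy $\pi$ and drop the memory. Let $E=\beta(I-M)$ and $Q^{\max}(x,a)=\max_bQ(x,b)$. For an integer $d\ge1$, define

$$\Phi(Q)=r+\gamma\sum_{j=0}^{d-1}E^jMQ^{\max}+E^d(Q-r).\tag{3}$$

One rollout of length $d$ gives an unbiased sample of $\Phi(Q)(x,a)$. For suitable $d$, the map $\Phi$ is a contraction with fixed point $Q^*$. In Appendix C we solve this equation by multilevel sampling, with the following result.

> **Theorem 4.1.** Let $\pi$ be any Markov policy and $\varepsilon\in(0,1)$. There is a procedure that, given a state $x$, returns an action after at most
> $$\Big(\frac{2}{\varepsilon(1-\gamma)}\Big)^{\frac{C}{1-\gamma}\left(\log|\mathcal A|+\frac{1}{1-\beta}\log\frac{2}{1-\gamma}\right)}$$
> calls to $\mu^\pi_\beta$, where $C$ is an absolute constant. The law $\pi'(\cdot|x)$ of this action is a Markov policy with $V^{\pi'}\ge V^*-\varepsilon$. In particular,
> $$Q^{\pi'}(x,a)\ge\sup_\nu Q^\nu(x,a)-\varepsilon\quad\text{for all }(x,a),$$
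> where the supremum is over all policies.

The comparison class cannot be enlarged, and no closure condition is needed. The term $\varepsilon$ accounts for finite sampling, whereas the guarantee in Theorem 2.1 assumes exact action values. With one base policy every GSP equals $\pi$, so Theorem 2.1 gives only one greedy step from the same model.

## 5. Limits of branching procedures

The procedure of Theorem 4.1 calls the model repeatedly at sampled states, which Definition 2.2 excludes. Such branching does not remove the large exponents.

> **Theorem 5.1.** Suppose a procedure makes at most $N$ calls to the GHM of a single base policy. Suppose that in every two-action MDP it either evaluates every deterministic Markov policy within $\varepsilon$ with probability $3/4$, or, in every such MDP, defines a policy with $V^{\pi'}\ge V^*-\varepsilon$. Then
> $$N=\Omega(\varepsilon^{-2\kappa'}),\qquad \kappa'=\frac{\log\frac{1+\beta}{1-\beta}}{\log(1/\gamma)}.$$

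For fixed $\beta$, both $\kappa'$ and $\kappa(-\gamma)$ have order $1/(1-\gamma)$. Their ratio tends to $1$ as $\beta\to0$ and $\gamma\to1$. For fixed $\beta$ and $|\mathcal A|\ge2$, the exponent in Theorem 4.1 is optimal up to a factor $O(\log\frac2{1-\gamma})$.

## 6. Related work

The closest results are those of Thakoor et al. (2022) and Farebrother et al. (2026), described above. Stojanovic and Proutiere (2026) give an exact formula for one switch at the hitting time of a single state. It uses ratios of successor measure entries, so it needs probabilities of individual states. Alegre et al. (2023) strengthen GPI by lookahead in an additional one-step model.

Our analysis draws on work on lossy population recovery. Moitra and Saks (2013) brought complex analysis to that problem. Polyanskiy et al. (2017) found the exponent $2\max\{1,\beta/(1-\beta)\}$ for erasure probability $\beta$, which coincides with ours in Theorem 3.4(b) at $h=1$. The use of tangent discs, three-lines interpolation and exponential test functions comes from this literature. Policy evaluation differs in involving unboundedly many products of non-commuting kernels. The curve (2) handles these without loss in the exponent.

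Signed composition combines uniformisation (Jensen, 1953) with the von Neumann–Ulam method (Forsythe and Leibler, 1950). Our contour integral is a Carleman formula (Aizenberg, 1993). Quadratic curves resembling (2) occur as complex geodesics of the $\ell^1$ ball (Gentili, 1987).

Planning at a cost independent of $|\mathcal X|$ goes back to Kearns et al. (2002). Beck et al. (2023) obtain polynomial cost from a one-step simulator by multilevel fixed-point iteration. We apply their scheme to (3), which inverts the GHM by Richardson iteration. Belomestny (2026) shows that estimating optimal values needs an exponent of order $1/(1-\gamma)$ in high dimension, even with a one-step simulator. Such a simulator evaluates a fixed policy with exponent $2$, so it is the evaluation half of Theorem 5.1 that is specific to GHMs. Its proof uses an adaptive version of the information bound for broadcasting on trees (Evans et al., 2000).

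## 7. Conclusions, limitations, and future work

GHMs support evaluation of, and improvement over, arbitrary policies at a cost independent of the state space. For evaluation by rollouts we have found the optimal exponent.

Our results assume exact GHM samples, and large signed weights can amplify errors in a learnt model. The exponents are often too large for practical use. For branching procedures, the optimal evaluation exponent is only located between $2\max\{1,\kappa'\}$ and $2\max\{1,\kappa(-\gamma)\}$. We also leave open the exact exponent for unboundedly many switches at rates $h^*\le h<1$.

# Appendices

- Appendix A proves Proposition 3.2 and the upper bounds in Theorem 3.4.
- Appendix B proves the lower bounds in Theorem 3.4.
- Appendix C proves Theorem 4.1.
- Appendix D proves Theorem 5.1.

Auxiliary notation is local to each appendix.

## A. Proofs of the upper bounds in Section 3

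### A.1 Proof of Proposition 3.2

For an operator $\Lambda$, let $\tilde\Lambda=(\Lambda-\beta I)/(1-\beta)$. Since $(I-\beta K)M=(1-\beta)K$, we have $I-K\Lambda=(I-\beta K)(I-M\tilde\Lambda)$. Hence, if $\|\tilde\Lambda\|<1$,

$$(I-K\Lambda)^{-1}K=\frac1{1-\beta}\sum_{j\ge0}(M\tilde\Lambda)^jM.\tag{4}$$

For $\Lambda=uI+vJ$ we have $\|\tilde\Lambda\|\le1-\Delta/(1-\beta)$. In expectation, the two non-stopping branches of the procedure together apply $\tilde\Lambda$. So stopping after call $j+1$ contributes $(1-\beta)^{-1}[(M\tilde\Lambda)^jMf](w_0)$ to the mean. By (4), these terms sum to $F(\Lambda)$.

The weight has modulus $1$, we have $|f|\le1$, and the length is $\mathrm{Geometric}(\Delta/(1-\beta))$. ∎

### A.2 An extrapolation lemma

**Lemma A.1.** *Fix $s_0,C>0$ and an integer $n\ge1$. Let $G$ be holomorphic on $\operatorname{Re}s>0$, with $G(s_0)$ real and $|G(s)|\le C(|1+s|^2/\operatorname{Re}s)^n$. For $\operatorname{Re}s>\sigma$ put $\omega(s)=|1+s|^2/(\operatorname{Re}s-\sigma)$. Suppose that for each such $s$, one rollout of expected length at most $C\omega(s)$ gives an unbiased estimator $\hat G(s)$ with $|\hat G(s)|\le C\omega(s)^n$.*

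*Let $k=\max\{1,\sigma/s_0\}$. Then $G(s_0)$ can be estimated within $\varepsilon$, with probability $1-\delta$, from*

$$O\big(\varepsilon^{-2k}\log^{2nk+2}(1/\varepsilon)\log(2/\delta)\big)$$

*rollouts of expected length $O(\log(1/\varepsilon))$. The constants depend only on $s_0,\sigma,C,n$.*

*Proof.* If $s_0>\sigma$, average copies of $\operatorname{Re}\hat G(s_0)$ and apply Hoeffding's inequality. Otherwise take $\tau\ge2/s_0$ and define

$$\psi(s)=\frac{e^{\tau(s-s_0)}}{s-s_0}\Big(\frac{1+s_0}{1+s}\Big)^{2n+4},\qquad \mathcal I(c)=\frac1{2\pi}\int_{\mathbb R}(\psi G)(c+it)\,dt.$$

In the strip $1/\tau\le\operatorname{Re}s\le\sigma+1/\tau$, the function $\psi G$ decays as $O(|\operatorname{Im}s|^{-5})$. Its only possible pole is $s_0$, with residue $G(s_0)$. The residue theorem gives

$$G(s_0)=\mathcal I(\sigma+1/\tau)-\mathcal I(1/\tau).$$

On the left line, $|s-s_0|\ge s_0/2$ and $|1+s|^2\ge1+t^2$. Therefore $|\mathcal I(1/\tau)|\le C_1\tau^ne^{-\tau s_0}$.

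For the right line, draw $t$ with density $\frac2\pi(1+t^2)^{-2}$, put $s=\sigma+1/\tau+it$, and let

$$Y=\tfrac14(1+t^2)^2\operatorname{Re}\big[\psi(s)\hat G(s)\big].$$

Since $|s-s_0|\ge1/\tau$, we have $|Y|\le C_2\tau^{n+1}e^{\tau(\sigma-s_0)}$. By construction $\mathbb EY=\operatorname{Re}\mathcal I(\sigma+1/\tau)$. Since $\mathbb Et^2=1$, the expected rollout length is $O(\tau)$.

For small $\varepsilon$, choose $\tau=\Theta(\log(1/\varepsilon))$ with $C_1\tau^ne^{-\tau s_0}=\varepsilon/2$. The bias is then at most $\varepsilon/2$, and $|Y|=O(\tau^{nk+1}\varepsilon^{1-k})$. Hoeffding's inequality for independent copies of $Y$ completes the proof. ∎

### A.3 The upper bound in Theorem 3.4(a)

Represent $\nu$ as a policy of rate $1$, so that $S=J$. Write the curve (2) as $\Lambda(s)=u(s)I+v(s)J$. Then $\Lambda(s_0)=\frac{1-s_0}{1+s_0}J=\gamma S$.

For $b\in\{0,\beta\}$ put $\sigma_b=b/(1-b)$. Using $(1-b)(1+\sigma_b)=1$, we obtain the identities

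$$(1+s)^2(u(s)-b)=(1-b)(s-\sigma_b)^2-\sigma_b-s_0^2,$$

$$(1-b)|1+s|^2=(1-b)|s-\sigma_b|^2+2(\operatorname{Re}s-\sigma_b)+1+\sigma_b.$$

The first identity and $|1+s|^2|v(s)|=1-s_0^2$ give

$$|1+s|^2\big(|u(s)-b|+|v(s)|\big)\le(1-b)|s-\sigma_b|^2+1+\sigma_b.$$

Subtracting this from the second identity,

$$1-b-|u(s)-b|-|v(s)|\ \ge\ \frac{2(\operatorname{Re}s-\sigma_b)}{|1+s|^2}.\tag{5}$$

Let $G(s)=F(\Lambda(s))$. By (5) with $b=0$, its Neumann series converges locally uniformly on $\operatorname{Re}s>0$. So $G$ is holomorphic there, and $|G(s)|\le|1+s|^2/(2\operatorname{Re}s)$.

By (5) with $b=\beta$, Proposition 3.2 applies for $\operatorname{Re}s>\sigma$, with $1/\Delta\le\omega(s)/2$. Now apply Lemma A.1 with $n=1$ and $\sigma/s_0=\kappa(-\gamma)$, and use (1). ∎

### A.4 The upper bound in Theorem 3.4(b)

Let $B$ denote multiplication by $h_z(x)$, with $h_n=0$. Let $J$ advance the memory when $z<n$ and redraw the action from the new base policy. Then $S=I-B+BJ$.

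Put $\zeta=\gamma(1-h)$ and $s_0=(1+\zeta)/(1-\zeta)$, and define

$$\Lambda(s)=I-\frac{1+s_0}{1+s}(I-\gamma S)=U+V,$$

so that $\Lambda(s_0)=\gamma S$. Here $U$ is multiplication by a function of $w$, and

$$U(w)=1-\frac{2d(w)}{1+s},\qquad d(w)=\frac{1-\gamma+\gamma h_z(x)}{1-\gamma+\gamma h}\in[1-\gamma,1],\qquad V=\frac{2\gamma}{(1-\zeta)(1+s)}BJ.$$

For $\operatorname{Re}s>0$, the coefficient of $J$ in $V$ has modulus at most $2$.

For $b\in\{0,\beta\}$ and $\operatorname{Re}s>\sigma_b$, let $\Delta_b=2(1-\gamma)(\operatorname{Re}s-\sigma_b)/|1+s|^2$. Then

$$|U-b|^2=(1-b)^2-\frac{4d\,[(1-b)(1+\operatorname{Re}s)-d]}{|1+s|^2}\le(1-b)^2-2(1-b)\Delta_b.$$

Consequently $\Delta_b\le(1-b)/2$ and $|U-b|\le1-b-\Delta_b$.

Taking $b=0$, the operator $R=(I-KU)^{-1}K$ is holomorphic on $\operatorname{Re}s>0$, with $\|R\|\le1/\Delta_0$. It preserves the memory, while $V$ advances the memory and vanishes at $z=n$. So $(RV)^n=0$. As $I-K\Lambda=(I-KU)(I-RV)$, we get

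$$G(s):=F(\Lambda(s))=\sum_{j=0}^{n-1}\big[(RV)^jRf\big](w_0),\qquad |G(s)|\le n(2/\Delta_0)^n.$$

For $\operatorname{Re}s>\sigma$, we sample $R$ using (4) with $\Lambda=U$. After each move by $M$, end the current stretch of the rollout with probability $\Delta_\beta/(1-\beta)$, and multiply the weight by $1/\Delta_\beta$. Otherwise multiply the weight by $(U(W)-\beta)/(1-\beta-\Delta_\beta)$, which has modulus at most $1$, and continue. We sample $V$ by multiplying the weight by its coefficient and moving by $J$.

Alternate these two operations along one rollout. Sum the weight times $f(W)$ over the ends of the $n$ stretches. This estimator is unbiased for $G(s)$, has modulus at most $n(2/\Delta_\beta)^n$, and has expected length at most $n/\Delta_\beta$. Lemma A.1 applies, with $\sigma/s_0=\kappa(\zeta)$. ∎

## B. Proofs of the lower bounds in Section 3

Positive constants $c,C$ depend only on $\beta,\gamma,h$ and may change between lines. We use two elementary facts.

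First, let $(a_t)_{t\ge1}$ be bounded, and let $L_j$ be a sum of $j$ independent $\mathrm{Geometric}(\lambda)$ variables. From $\mathbb P(L_j=t)=\binom{t-1}{j-1}\lambda^j(1-\lambda)^{t-j}$ and the binomial theorem,

$$\sum_{j\ge1}y^{j-1}\,\mathbb Ea_{L_j}=\lambda\sum_{t\ge1}a_t(1-\lambda+\lambda y)^{t-1},\qquad|y|<1.\tag{6}$$

Second, for $|b|\le1/2$, the Kullback–Leibler divergence between random signs of means $b$ and $-b$ is $b\log\frac{1+b}{1-b}\le3b^2$.

**An infinite corridor.** Let $\tau$ be large and $p=1/\tau$. Define real sequences $(\phi_t),(\theta_t)$ by

$$\Psi(u)=\exp\Big(-\tau\frac{1+u}{1-u}\Big),\qquad \sum_{t\ge1}\phi_tu^{t-1}=u\Psi(u),\qquad \theta_t=\frac{\phi_t-\gamma(1-p)\phi_{t+1}}2\quad(t\ge1).$$

On the unit disc $|\Psi|\le1$, so $\sum_t\phi_t^2\le1$ by Parseval's identity. Hence $|\theta_t|\le1$ and $\theta_t\to0$. Since $\phi_1=0$,

$$\sum_{t\ge1}\theta_tu^{t-1}=\tfrac12\big(u-\gamma(1-p)\big)\Psi(u).\tag{7}$$

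Fix a sign $\xi\in\{\pm1\}$ and put $\theta_0=0$. The MDP has layers $t=0,1,2,\dots$ with zero reward, where layer $0$ is $x_0$. It also has two absorbing states, with rewards $\pm1$ per step. The action *go* advances one layer. The action *exit* at layer $t$ leads to the absorbing state $\pm$ with probability $(1\pm\xi\theta_t)/2$.

The base policy $\pi_1$ always goes. The base policy $\pi_2$ exits with probability $p$ at each step.

**Some policy has a large value in modulus.** The value $g_t$ of $\pi_2$ at layer $t\ge1$ is the unique bounded solution of

$$g_t=\frac{\gamma p\,\xi\theta_t}{1-\gamma}+\gamma(1-p)g_{t+1},\qquad\text{namely}\qquad g_t=\frac{\xi\gamma p\,\phi_t}{2(1-\gamma)}.$$

Let $\nu_j$ be the GSP with switching probability $h$ whose list is $j$ copies of $\pi_1$ followed by $\pi_2$. Its value at $(x_0,\text{go})$ is $q_j=\mathbb E[\gamma^{L_j}g_{L_j}]$, with $\lambda=h$. By (6),

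$$\sum_{j\ge1}y^{j-1}q_j=\frac{\xi\gamma^2hp}{2(1-\gamma)}\,u_y\Psi(u_y),\qquad u_y=\gamma(1-h+hy).\tag{8}$$

Write $s(\zeta)=(1+\zeta)/(1-\zeta)$. We claim that, in each part of the theorem, the class contains some $\nu_j$ with

$$|q_j|\ge c\,\tau^{-3}e^{-\tau s(\zeta)},\tag{9}$$

where $\zeta$ is the argument of $\kappa$ in that part.

- In part (c), $\zeta=\gamma(1-2h)$. Take $y=-1+1/\tau$, so that $u_y=\zeta+\gamma h/\tau$. For large $\tau$ we have $|u_y|\ge\gamma h/\tau$ and $\Psi(u_y)\ge ce^{-\tau s(\zeta)}$. The left side of (8) has modulus at most $\tau\sup_j|q_j|$, which gives (9).
- Part (a) is the case $h=1$ of this argument. There $\nu_j$ switches from $\pi_1$ to $\pi_2$ exactly at time $j$.
- In part (b), $\zeta=\gamma(1-h)$. If $h<1$, setting $y=0$ gives (9) for $j=1$. If $h=1$, the coefficient of $y$ gives (9) for $j=2$. Both policies can be padded to length $n$ with copies of $\pi_2$.

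Fix this target policy. The choice does not depend on $\xi$, and its value changes sign with $\xi$.

**Reduction to one model.** Let $\tilde\beta=\beta(1-p)$. Consider a call at discount $\beta'\in[\beta,1)$ for a base policy with exit probability $p'\in\{0,p\}$. At each time $t\ge1$, the underlying trajectory stops with probability $1-\beta'$, takes *exit* with probability $\beta'p'$, or takes *go* with probability $\beta'(1-p')\ge\tilde\beta$.

Declare a part of the last event, of probability $\tilde\beta$, to be silent. The state at the first non-silent time is a draw from $\mu^{\pi_1}_{\tilde\beta}$. The procedure can draw the type of the non-silent event itself. Unless that event is a stop, it calls again with the corresponding action. Thus every permitted call can be simulated within the same rollout, and we may assume that only $\mu^{\pi_1}_{\tilde\beta}$ is used.

**Every rollout has a small bias.** After $j$ calls with action *go*, the layer is a sum $T_j$ of $j$ independent $\mathrm{Geometric}(1-\tilde\beta)$ variables. For $u=\tilde\beta+(1-\tilde\beta)y$,

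$$\frac{1+u}{1-u}=\frac{\tilde\beta}{1-\tilde\beta}+\frac1{1-\tilde\beta}\cdot\frac{1+y}{1-y}.$$

The last term has positive real part for $|y|<1$. By (6), (7) and Cauchy's coefficient estimate, for all $j\ge1$,

$$|\mathbb E\theta_{T_j}|\le\eta:=\exp\Big(-\frac{\tau\tilde\beta}{1-\tilde\beta}\Big)\le Ce^{-\tau\sigma}.$$

The last inequality uses $\tilde\beta/(1-\tilde\beta)\ge\sigma-\beta/(\tau(1-\beta)^2)$.

**Making the MDP finite.** Merge all layers beyond some $D$ into one absorbing state with zero reward. This changes values by at most $2\gamma^D/(1-\gamma)$, so (9) still holds for large $D$, with $c$ halved.

Choose $D_0$ with $|\theta_t|\le\eta$ for $t>D_0$. For $j>D_0$ we have $T_j>D_0$. For the finitely many $j\le D_0$, we have $\mathbb P(T_j\le D)\to1$ as $D\to\infty$. So for large $D$,

$$\big|\mathbb E[\theta_{T_j}\mid T_j\le D]\big|\le2\eta\qquad\text{for all }j\le D.\tag{10}$$

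**Hiding the layers.** Suppose the procedure uses $N$ rollouts. Replace each of the layers $1,\dots,D$ by $m=8N^2D$ states, and let *go* choose uniformly among the states of the next layer. Name these $mD$ states by a uniformly random permutation. Values are unchanged. The inputs of the procedure depend on neither $\xi$ nor the permutation.

Calls at absorbing states carry no information, and we discard them. Each rollout sees at most one state in each layer. So the probability that any corridor state is returned twice is at most $ND\cdot N/m=1/8$.

Reveal the permutation only as it is needed. Until the first repetition, the experiment then agrees with an ideal one, in which each returned corridor state gets a uniformly random unused name independently of its layer.

In the ideal experiment, the only observation whose conditional law depends on $\xi$ is the result of an exit. There is at most one exit per rollout. Given the past, an exit after $j$ calls has mean $\xi\,\mathbb E[\theta_{T_j}\mid T_j\le D]$. By (10) and the chain rule, the divergence between the transcripts for $\xi=\pm1$ is at most $12N\eta^2$. By Pinsker's inequality, the real transcripts are within total variation $\sqrt{6N\eta^2}+1/4$.

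**Conclusion.** For small $\varepsilon$, choose $\tau=\Theta(\log(1/\varepsilon))$ so that the right side of (9) equals $2\varepsilon$. The sign of an $\varepsilon$-accurate estimate then identifies $\xi$, so the total variation is at least $1/2$. Hence

$$N\ge\frac1{96\eta^2}\ge c\,e^{2\tau\sigma}\ge c\,\big(\varepsilon\log^3(1/\varepsilon)\big)^{-2\sigma/s(\zeta)},$$

and $\sigma/s(\zeta)=\kappa(\zeta)$.

It remains to show $N=\Omega(\varepsilon^{-2})$. Let every action at $x_0$ lead directly to the absorbing states $\pm$, with mean sign $2\xi\varepsilon/\gamma$. Every policy has value $2\xi\varepsilon/(1-\gamma)$, and each rollout contributes divergence at most $12\varepsilon^2/\gamma^2$. Pinsker's inequality gives the claim. ∎

## C. Proof of the result from Section 4

Write $H=1/(1-\gamma)$ and $A=|\mathcal A|$.

**The operator $E^d$ is small.** We have $E=e(K)$, where $e(z)=\beta(1-z)/(1-\beta z)$. On the unit circle, $|1-\beta z|^2=(1-\beta)^2+\beta|1-z|^2$. So, on that circle,

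$$|e|\le\lambda:=\frac{2\beta}{1+\beta},\qquad |e'|\le\frac{\beta}{1-\beta}\le\frac\lambda{1-\beta}.$$

Let $c_j$ be the Taylor coefficients of $e(z)^d$. By Cauchy–Schwarz and Parseval,

$$\|E^d\|\le\sum_{j\ge0}|c_j|\le|c_0|+\frac\pi{\sqrt6}\Big(\sum_{j\ge1}j^2|c_j|^2\Big)^{1/2}\le\lambda^d\Big(1+\frac{2d}{1-\beta}\Big).$$

Now $\lambda\le\exp(-(1-\beta)/2)$ and $1/(1-\beta)\le H$. So some $d=O(\log(2H)/(1-\beta))$ gives $\|E^d\|\le(1-\gamma)/4$. Fix this $d$.

**The fixed point.** Since $I-E=(1-\beta)(I-\beta K)^{-1}$, we have $M=(I-E)K$. The sum in (3) therefore telescopes:

$$\Phi(Q)=r+\gamma(I-E^d)KQ^{\max}+E^d(Q-r).$$

The Bellman optimality equation reads $\gamma K(Q^*)^{\max}=Q^*-r$, so $\Phi(Q^*)=Q^*$. Moreover,

$$\|\gamma(I-E^d)K\|+\|E^d\|\le\frac{1+\gamma}2.\tag{11}$$

**The estimator.** Expand $\gamma\sum_{j<d}E^jM=\sum_{i=0}^da_iM^i$ and $E^d=\sum_{i=0}^db_iM^i$. The binomial theorem gives $\sum_i(|a_i|+|b_i|)\le L:=2^{d+1}$. Along a rollout $W_0=w,W_1,\dots,W_d$ of $M$, define

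$$\varphi(Q)=r(w)+\sum_{i=0}^d\big[a_iQ^{\max}(W_i)+b_i(Q-r)(W_i)\big].$$

This has mean $\Phi(Q)(w)$, and $|\varphi(0)|\le1+2^d\le L$.

Let $m=\lceil400AL^2H^2\rceil$ and $\hat Q_0=0$. Define $\hat Q_n(w)$ as the sum over $l=0,\dots,n-1$ of the average of $m^{n-l}$ independent copies of $D_l$, where

$$D_0=\varphi(0),\qquad D_l=\varphi(\hat Q_l)-\varphi(\hat Q_{l-1})\quad(l\ge1).$$

The two terms of $D_l$ share their rollout. Every required value of $\hat Q_l$ or $\hat Q_{l-1}$ is computed recursively with fresh randomness.

**Its error.** Write $\|\cdot\|_2$ for the root mean square, and let

$$\epsilon_n=\max_x\Big\|\max_a|\hat Q_n(x,a)-Q^*(x,a)|\Big\|_2.$$

The means of the $D_l$ telescope, so

$$\mathbb E\hat Q_n=r+\gamma(I-E^d)K\,\mathbb E[\hat Q_{n-1}^{\max}]+E^d(\mathbb E\hat Q_{n-1}-r).$$

By (11), $\|\mathbb E\hat Q_n-Q^*\|\le\frac{1+\gamma}2\epsilon_{n-1}$.

Conditioning on the rollout and using Minkowski's inequality gives $\|\varphi(\hat Q_l)-\varphi(Q^*)\|_2\le L\epsilon_l$. Hence $\|D_l\|_2\le L(\epsilon_l+\epsilon_{l-1})$. Bounding the maximum of $A$ squared fluctuations by their sum, we obtain

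$$\epsilon_n\le\frac{1+\gamma}2\epsilon_{n-1}+\sqrt A\,L\Big[m^{-n/2}+\sum_{l=1}^{n-1}m^{-(n-l)/2}(\epsilon_l+\epsilon_{l-1})\Big].$$

We claim that $\epsilon_n\le H\vartheta^n$, where $\vartheta=(3+\gamma)/4$. This holds for $n=0$. If it holds below $n$, then, since $1+1/\vartheta\le7/3$ and $\vartheta\sqrt m\ge2$, the bracket is at most

$$\tfrac73H\vartheta^n\sum_{j\ge1}(\vartheta\sqrt m)^{-j}\le\frac{5H\vartheta^{n-1}}{\sqrt m}.$$

By the choice of $m$, it follows that $\epsilon_n\le H\vartheta^{n-1}\big(\frac{1+\gamma}2+\frac{1-\gamma}4\big)=H\vartheta^n$.

**Its cost.** Let $\Gamma=6m(d+1)A$. We claim that one value of $\hat Q_n$ takes at most $\Gamma^n$ calls. Inductively, one copy of $D_l$ takes at most $d+2(d+1)A\Gamma^l\le3(d+1)A\Gamma^l$ calls. Also $\sum_{l<n}m^{n-l}\Gamma^l\le2m\Gamma^{n-1}$. Together these prove the claim.

**The policy.** Take $n=\lceil4H\log(2H^2/\varepsilon)\rceil$, and return an action maximising $\hat Q_n(x,\cdot)$. Its law $\pi'$ satisfies

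$$V^*(x)-\sum_a\pi'(a|x)Q^*(x,a)\le2\epsilon_n\quad\text{for every }x.$$

Thus $\|V^*-V^{\pi'}\|\le2\epsilon_n+\gamma\|V^*-V^{\pi'}\|$, and so $\|V^*-V^{\pi'}\|\le2H^2\vartheta^n\le\varepsilon$.

The number of calls is at most $A\Gamma^n$. Here $n=O(H\log(2H/\varepsilon))$ and $\log\Gamma=O(\log A+\log(2H)/(1-\beta))$, which gives the stated bound. ∎

## D. Proof of the result from Section 5

Write $\ell(y)=\log\frac{1+y}{1-y}$.

**Lemma D.1.** *Consider a finite tree with all leaves at depth $L\ge1$. The root has sign $\xi$. Independently, each child agrees with its parent with probability $(1+\rho)/2$, where $0<\rho<1$. A randomised strategy adaptively reads the signs of $N$ leaves, where $N$ is bounded and may be random. Then the laws $\mathbb P_\pm$ of its transcript satisfy*

$$\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{-\xi})\le c_L\,\mathbb E_\xi N,\qquad c_L=\rho^{2L-1}\ell(\rho).$$

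*Proof.* For $L=1$, each new leaf contributes $\rho\ell(\rho)$, and the chain rule applies. Let $L>1$, and take $\xi=+$ by symmetry.

For a child $i$ of the root, let $p^i_\pm$ be the probability of the values read in its subtree, given that its own sign is $\pm$. Put $y_i=(p^i_+-p^i_-)/(p^i_++p^i_-)\in(-1,1)$. The strategy's choices cancel from likelihood ratios, so

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\sum_i\mathbb E_+\ell(\rho y_i).$$

Fix $i$ and write $y=y_i$. Under $\mathbb P_+$ the other subtrees are independent of subtree $i$. Treating them as private randomness gives a strategy on subtree $i$, which reads $N_i$ leaves. Let $R_\pm$ be the laws of its transcript given the sign of $i$, and let $R$ be their average. Then $dR_\pm/dR=1\pm y$, so $\mathbb E_Ry=0$. Under $\mathbb P_+$, this transcript has density $1+\rho y$ with respect to $R$.

The power series of $\ell$ gives

$$\rho^2(\rho+y)\ell(y)-(1+\rho y)\ell(\rho y)=2(\rho^3-\rho)y+2\sum_{j\ge1}(\rho^2-\rho^{2j})y^{2j}\Big(\frac1{2j-1}+\frac{\rho y}{2j+1}\Big).$$

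Every term of the sum is non-negative. Taking expectations under $R$,

$$\mathbb E_+\ell(\rho y)\le\rho^2\,\mathbb E_R[(\rho+y)\ell(y)]=\rho^2\Big[\tfrac{1+\rho}2\mathrm{KL}(R_+\|R_-)+\tfrac{1-\rho}2\mathrm{KL}(R_-\|R_+)\Big].$$

By induction this is at most $\rho^2c_{L-1}\mathbb E_+N_i$. Summing over $i$ completes the proof. ∎

*Proof of Theorem 5.1.* For small $\varepsilon$, let $L\ge1$ be the largest integer with $\gamma^{L+1}\ge4\varepsilon$.

**The MDP.** There is a state $x_0$ with hidden sign $\xi$, followed by levels $1,\dots,L$. Each level has $8N^2$ states of each hidden sign, named by a uniformly random permutation within the level. Two absorbing states have rewards $\pm1$, and all other rewards are zero. Every transition is uniform among the states with the level and sign prescribed below.

- Action $1$ advances one level and keeps the sign. From level $L$, it enters the absorbing state of that sign.
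- Action $0$ flips the sign and keeps the level. From $x_0$, it enters level $1$ with sign $-\xi$.

The base policy always takes action $0$.

**Both tasks identify $\xi$.** The policy that always takes action $1$ has value $\xi\gamma^{L+1}/(1-\gamma)$ at $(x_0,1)$. Evaluating it therefore identifies $\xi$ with probability at least $3/4$.

For control, the optimal action at $x_0$ is the one that produces the sign $+$. The other action forces one extra step, and so loses $\gamma^{L+1}\ge4\varepsilon$. A policy with $V^{\pi'}(x_0)\ge V^*(x_0)-\varepsilon$ therefore also identifies $\xi$ with probability at least $3/4$.

**The calls reveal little.** The probability that some non-absorbing state is returned twice is at most $N\cdot N/(8N^2)=1/8$. As in Appendix B, we pass to the ideal experiment in which all names are fresh. There the transcripts for $\xi=\pm1$ must be at total variation at least $1/4$. By Pinsker's inequality, their divergence is at least $1/8$.

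In the ideal experiment the calls grow a tree rooted at $x_0$. A call with action $1$ at level $L$ reveals the sign of its state. Any other call at a non-absorbing state creates a child. The child's sign is the parent's sign, times a known sign, times $(-1)^{T-1}$ for a fresh $T\sim\mathrm{Geometric}(1-\beta)$. After removing the known signs, this is the process of Lemma D.1 with

$$\rho=\mathbb E(-1)^{T-1}=\frac{1-\beta}{1+\beta}.$$

A call advances at most one level, so every revealed node has depth at least $L$. Give the procedure the sign of that node's ancestor at depth $L$ instead. It can simulate the deeper edges itself. Lemma D.1, applied to the complete $N$-ary tree of depth $L$, now gives $N\rho^{2L-1}\ell(\rho)\ge1/8$.

Finally, $L=\log(1/\varepsilon)/\log(1/\gamma)-O(1)$, and so $N=\Omega(\varepsilon^{-2\kappa'})$. ∎
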